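Claude

*Autonomous unpublished manuscript*

Research Note

# A coin-tossing proof that first-order *jk*-clausal theories are PAC-learnable

## Abstract

We give a short, self-contained proof of the theorem of De Raedt and Džeroski that range-restricted *jk*-clausal theories are PAC-learnable from positive examples, with one-sided error and polynomial sample and time complexity. The algorithm and its number of examples are unchanged. The proof attaches a fair coin to each example and estimates the probability of a single event in two ways. It needs no VC-dimension, no tail inequality, no union bound and no consistency of the output with the sample. Finally, we compare it with earlier arguments, including the counting bound for finite classes.

## 1. Introduction

De Raedt and Džeroski [5] showed that Valiant's elimination algorithm for *k*-CNF [12] extends to first-order clausal theories when the examples are finite interpretations. Their proof bounds the VC-dimension of the class and appeals to a general theorem of Blumer et al. [2], which carries all of the probabilistic work. That appeal can be replaced by Valiant's original argument, which uses a Chernoff bound, or by a union bound over all candidate theories [1].

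In this note, we prove their main theorem [5, Theorem 9] without any of these tools. Imagine that a fair coin is tossed whenever an example causes a deletion. If there are $N$ clauses to delete, every run avoids tails with probability at least $2^{-N}$. But while the error exceeds $\varepsilon$, each new example produces tails with probability more than $\varepsilon/2$. The error is therefore unlikely to exceed $\varepsilon$ for long. Counting deletions is Valiant's idea, and the use of auxiliary coins is adapted from Impagliazzo and Kabanets [8].

Sections 2 and 3 fix the logical and learning-theoretic definitions, which are those of [5]. Section 4 contains the whole proof. Section 5 treats two variants of the algorithm. Section 6 discusses related work and says in what sense the proof is simpler.

## 2. Nonmonotonic inductive logic programming

Let $P$ and $F$ be finite sets of predicate and functor symbols, each with a fixed arity. Terms and atoms are built from these symbols and from variables as usual. The *size* of an atom, or of a set of atoms, counts its occurrences of predicates, functors and variables.

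A *clause* $c$ has the form $head(c) \leftarrow body(c)$, where the head and the body are finite sets of atoms, called its positive and negative *literals*. It is *range-restricted* if each variable of the head occurs in the body. A *theory* is a set of clauses. The positive integers $j$ and $k$ are constants throughout.

**Definition 1.** A *jk-clause* is a range-restricted clause with at most $k$ literals, each of size at most $j$. The class *jk*-CT consists of all sets of *jk*-clauses.

An *interpretation* is a finite set $M$ of ground atoms. A clause $c$ is *false* in $M$ if some substitution $\theta$ of ground terms for its variables satisfies

$$body(c)\theta \subseteq M \quad\text{and}\quad head(c)\theta \cap M = \emptyset .$$

Otherwise $c$ is *true* in $M$. We call $M$ a *model* of a theory $T$ if all clauses of $T$ are true in $M$, and write $\mathrm{mod}(T)$ for the set of models.

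**Example 2.** The clause $edge(Y,X) \leftarrow edge(X,Y)$ is a *jk*-clause for $j=3$ and $k=2$. It is true in $\{edge(a,b),\, edge(b,a)\}$. It is false in $\{edge(a,b)\}$, as $\theta=\{X/a,\,Y/b\}$ shows.

## 3. PAC-learning

The learner is given $P$, $F$ and $\varepsilon,\delta\in(0,1]$. There is an unknown target $W \in jk$-CT and an unknown probability distribution $D$ on $\mathrm{mod}(W)$. Each call of the subroutine MODEL returns an independent draw from $D$, so all examples are positive. The *error* of a theory $T$ is the probability that it disagrees with $W$ on such a draw:

$$\mathrm{err}(T) = D\{M \mid \text{some clause of } T \text{ is false in } M\}.$$

**Definition 3.** An algorithm is a *PAC-learning algorithm* for *jk*-CT if, for all $W$, $D$, $\varepsilon$ and $\delta$, it returns a theory $T\in jk$-CT that satisfies $\mathrm{err}(T)\le\varepsilon$ with probability at least $1-\delta$. It has *one-sided error* if $\mathrm{mod}(T)\subseteq \mathrm{mod}(W)$ on every run.

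**Definition 4.** The algorithm has *polynomial sample complexity* if its number of calls of MODEL is bounded by a polynomial in $1/\varepsilon$, $1/\delta$, $|P|$ and $|F|$. It has *polynomial time complexity* if its running time is bounded by a polynomial in these quantities and in the size $m$ of the largest example seen. (We put $m=1$ if all examples are empty.)

One may instead start from a distribution $D'$ on all interpretations and let $D$ be $D'$ conditioned on $\mathrm{mod}(W)$. With one-sided error, $T$ and $W$ then disagree with $D'$-probability $D'(\mathrm{mod}(W))\cdot\mathrm{err}(T)\le \mathrm{err}(T)$. Our result therefore covers this formulation too.

## 4. Learnability result

Fig. 1 shows the algorithm of [5], with the successive theories named. Logarithms may be taken to base 2 or base $e$.

> **Learn-Clausal-Theory**$(j,k,P,F,\varepsilon,\delta)$
>
> 1. Fix a set $V$ of $jk$ variables.
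> 2. Let $T_0$ be the set of all *jk*-clauses over $P$, $F$ and $V$, and let $N := |T_0|$.
> 3. Let $n := \left\lfloor \max\left(\frac{4}{\varepsilon}\log\frac{2}{\delta},\ \frac{8N}{\varepsilon}\log\frac{13}{\varepsilon}\right)\right\rfloor$.
> 4. In round $i=1,\dots,n$, let $M_i := \text{MODEL}$ and $T_i := \{c\in T_{i-1} \mid c \text{ is true in } M_i\}$.
> 5. Return $T_n$.

Fig. 1. The algorithm of De Raedt and Džeroski.

**Theorem 5** (De Raedt and Džeroski [5]). *Learn-Clausal-Theory PAC-learns jk-CT with one-sided error, and both its sample complexity and its time complexity are polynomial.*

**Proof.**

(1) *The output is probably approximately correct.* Call a theory *bad* if its error exceeds $\varepsilon$. For the analysis only, toss an independent fair coin in every round. *Mark* a round if it deletes a clause and its coin shows tails. Let $E_i$ be the event that $T_i$ is bad and none of the first $i$ rounds is marked. We claim that

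$$2^{-N}\,\Pr[T_n \text{ is bad}] \;\le\; \Pr[E_n] \;\le\; (1-\varepsilon/2)^n. \tag{$*$}$$

For the left inequality, fix the examples, and with them $T_n$. At most $N$ rounds delete a clause, so with probability at least $2^{-N}$ no round is marked.

For the right inequality, note that $E_i$ implies $E_{i-1}$, since a superset of a bad theory is bad. Given any outcome of the first $i-1$ rounds for which $E_{i-1}$ holds, round $i$ is marked with probability $\mathrm{err}(T_{i-1})/2>\varepsilon/2$. Hence $\Pr[E_i]\le(1-\varepsilon/2)\Pr[E_{i-1}]$, and $(*)$ follows.

As a maximum is at least an average, step 3 gives

$$\frac{\varepsilon n}{2} \;\ge\; \log\frac2\delta + 2N\log\frac{13}{\varepsilon} - \frac12 \;\ge\; \ln\frac1\delta + N .$$

By $(*)$, the output is bad with probability at most $2^N e^{-\varepsilon n/2}\le\delta$.

(2) *The sample and time complexity are polynomial.* Since arities are fixed, an atom can be recovered from its sequence of symbols. A literal is thus described by a sign, a predicate, and $j-1$ entries that are functors, variables or blanks. A clause is described by $k$ slots, each empty or holding a literal. Therefore

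$$N\le\bigl(1+2|P|\,(|F|+jk+1)^{j-1}\bigr)^k .$$

So $N$ and $n$ are polynomially bounded, and $T_0$ can be listed in polynomial time by going through these descriptions.

To test a clause $c$ in an example $M$, try each of the at most $m^k$ ways of assigning an atom of $M$ to every body atom. All variables of $c$ occur in the body, so at most one substitution $\theta$ realizes a given assignment. Comparing symbols finds this $\theta$, or shows that there is none, and decides whether $head(c)\theta$ meets $M$, in $O(m)$ steps. Step 4 thus takes $O(nNm^{k+1})$ symbol operations.

(3) *The error is one-sided.* A *jk*-clause has at most $jk$ variables, so after renaming the variables of each clause we have $W\subseteq T_0$. No clause of $W$ is ever deleted, as every example is a model of $W$. Hence $W\subseteq T_n\subseteq T_0$, which gives both $T_n\in jk$-CT and $\mathrm{mod}(T_n)\subseteq\mathrm{mod}(W)$. $\square$

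**Corollary 6** ([5]). *Positive examples suffice to PAC-learn jk-CT with one-sided error, in polynomial time and from a polynomial sample.*

**Corollary 7** (Valiant [12]). *The same holds for k-CNF.*

**Proof.** Take $j=1$ and let all predicates have arity 0. $\square$

## 5. Learning with variants of the algorithm

The proof never uses that the output is true in the examples seen. It therefore also applies to learners that lack this property.

**Proposition 8.** *Theorem 5 remains true if each round deletes only the first clause found to be false in $M_i$, when there is one.*

**Proof.** The theories still decrease, and round $i$ still deletes a clause exactly when $M_i$ is not a model of $T_{i-1}$. Part (1) uses no other property of step 4. Parts (2) and (3) are unchanged. $\square$

If one wants only Corollary 6 and is willing to change the number of rounds, the coins can be dropped as well. The following is the familiar averaging argument for mistake-bounded learners (cf. [7, 10]).

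**Proposition 9.** *Theorem 5 remains true if step 3 sets $n:=\lceil N/(\varepsilon\delta)\rceil$.*

**Proof.** Round $i$ deletes a clause with probability $\mathbb{E}[\mathrm{err}(T_{i-1})]$. At most $N$ rounds do so, and the error never increases. Hence

$$N\;\ge\;\sum_{i=1}^n \mathbb{E}[\mathrm{err}(T_{i-1})]\;\ge\; n\,\mathbb{E}[\mathrm{err}(T_n)]\;\ge\; n\varepsilon\,\Pr[T_n\text{ is bad}].$$

This replaces part (1). Parts (2) and (3) are unchanged. $\square$

This sample size is polynomial in the sense of [5], but it is linear in $1/\delta$. The coins provide the logarithmic dependence that Fig. 1 requires.

## 6. Related work and conclusions

The theorem and the algorithm are due to De Raedt and Džeroski [5], and part (2) of our proof is a condensed form of their counting and matching arguments. Part (1) replaces their consistency check, their VC-dimension bound and the theorem of Blumer et al. [2], whose proof rests on double sampling and Sauer's lemma. Part (3) does without their auxiliary theory of all candidate clauses that hold in the models of the target.

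The argument closest to ours is Valiant's [12]. He observes that few examples can cause a deletion, while each example is likely to cause one as long as the error is large. He then applies a bound on Bernoulli trials derived from Chernoff's inequality. Inequality $(*)$ removes both the passage to Bernoulli trials and the tail bound.

The device of selecting trials by auxiliary coins and estimating one probability in two ways is used by Impagliazzo and Kabanets [8] to prove Chernoff's bound (see [11, Section 3.3]). It is akin to the sampling technique of Clarkson and Shor [4], and analytically it amounts to taking an exponential moment of the number of deleting rounds. Our contribution is to apply it directly to the run of the learner, where a fair coin suffices and nothing has to be optimized. The resulting order $(N+\log(1/\delta))/\varepsilon$ for the sample size is not new. Bounds of this form are known more generally for monotone learning rules [6] and for stable compression schemes [3].

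Two textbook arguments also apply. The first takes a union bound over single clauses, as is usual for conjunctions [9]. It asks for $(N/\varepsilon)\ln(N/\delta)$ examples, which for large $N$ is more than Fig. 1 draws. It therefore yields Corollary 6 but not Theorem 5.

The second is the Occam bound [1], the simplest earlier route to Theorem 5 that we know. One checks that the output is consistent, notes that a fixed bad theory is consistent with probability at most $(1-\varepsilon)^n$, and sums over the bad theories among the $2^N$ subsets of $T_0$. Our part (1) is no shorter than this argument, and it loses a factor of two in the exponent. Measured by length alone, it does not improve on the Occam bound. The simplification we claim lies in what the proof has to consider. It follows only the theories that the algorithm actually produces, and needs neither a sum over hypotheses nor consistency. Proposition 8 makes the difference concrete, since the Occam bound does not apply to that learner while our proof applies verbatim.
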